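\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=22.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TMC}{\operatorname{TMC}}
\newcommand{\PD}{R^{(2)}|C_{\max}\le T|\TMC}
\newcommand{\PB}{R^{(2)}|\TMC\le U|C_{\max}}
\newcommand{\PL}{\operatorname{LEX}(C_{\max},\TMC)}

\title{Nearly tight quasi-polynomial bounds under ETH for cost-exact
scheduling on two machine types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parallel machines of two types. The processing time of a job
depends only on the job and the type of its machine, and job $j$ costs
$c_{ij}=s_i+a_iw_j$ on machine $M_i$. For identical machines, Li recently
gave a quasi-polynomial-time approximation scheme for minimizing the
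makespan without exceeding a cost budget, and the argument carries over to
two types. We prove that, on two types, the Exponential Time Hypothesis
(ETH) rules out an improvement to polynomial time. Under ETH, no algorithm
that respects the budget achieves a constant ratio below $8/7$ in time
$|I|^{o(\log|I|/(\log\log|I|)^2)}$, where $|I|$ is the input length. This
is tight up to a factor $(\log\log|I|)^3$ in the exponent: for every fixed
$\varepsilon>0$, we achieve the ratio $1+\varepsilon$ in time
$|I|^{O(\log|I|\log\log|I|)}$. Both bounds also hold for the
deadline-constrained and lexicographic problems when no excess cost is
allowed. On identical machines our algorithms take time
$|I|^{O(\log\log|I|)}$, so under ETH the second machine type makes all
three problems strictly harder.

\vspace{2mm}\noindent\textbf{Keywords:} Scheduling; Machine types; Machine
assignment costs; Approximation schemes; Exponential Time Hypothesis;
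Quasi-polynomial time
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the choice of a machine affects both the duration and the cost of a
job, it is natural to ask for a schedule that is nearly optimal in makespan
and loses nothing in cost. For arbitrary processing times and costs,
\citet{ST93} achieve this with a factor of two in the makespan. Factors
close to one require structure in the data.

\citet{Li26} obtained such factors on identical machines for two cost
functions. For $c_{ij}=a_iw_j+b_j$ the algorithms run in polynomial time.
For
\begin{equation}
    c_{ij}=s_i+a_iw_j,
    \label{eq:cost}
\end{equation}
where $s_i$ is a charge per job on $M_i$, they run in quasi-polynomial
time. The algorithm for \eqref{eq:cost} divides the jobs into
logarithmically many size classes, sorts each class by weight, and records
how far each list has been used. Whether polynomial time is possible was
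left open.

That algorithm makes little use of the machines being identical. If there
are two types of machines, such as CPUs and GPUs, a class becomes a pair of
rounded sizes and the running time remains quasi-polynomial. For makespan
minimization without costs, a second type is no obstacle to an efficient
polynomial-time approximation scheme \citep{JM19}. One might therefore
expect the quasi-polynomial time to be removable for two types as well. We
show that, under the Exponential Time Hypothesis (ETH), it is not, and we
determine the optimal running time up to powers of $\log\log|I|$ in the
exponent.

\subsection{Problem definition}
\label{subsec:problem}

There are $m$ machines $M_1,\ldots,M_m$ and $n$ jobs, all listed
individually in the input. Machine $M_i$ has a type $\tau_i\in\{1,2\}$, a
base cost $s_i\ge0$, and a coefficient $a_i\ge0$. Job $j$ has a weight
$w_j\ge0$ and two processing times $p_j^1,p_j^2>0$. On $M_i$ it takes time
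$p_{ij}=p_j^{\tau_i}$ and incurs the cost \eqref{eq:cost}. Machines of the
same type may thus differ in cost. Identical machines are the case in which
$p_j^1=p_j^2$ for all $j$.

A schedule $\sigma$ assigns each job to one machine. Its makespan
$C_{\max}(\sigma)$ is the largest machine load, and $Z(\sigma)$ is its
total machine assignment cost ($\TMC$). Let $Z^*(T)$ be the least cost of a
schedule with makespan at most $T$, let $C^*(U)$ be the least makespan of a
schedule with cost at most $U$, and let $C^*$ be the least makespan of any
schedule.

We write $R^{(2)}$ for this machine environment and study the three
problems of \citet{Li26} in it. An algorithm is \emph{cost-exact with ratio
$\alpha$} if, on every feasible instance, it returns a schedule $\sigma$
with
\[
\begin{array}{lll}
 C_{\max}(\sigma)\le\alpha T, & Z(\sigma)\le Z^*(T) & \text{for }\PD,\\[1mm]
 C_{\max}(\sigma)\le\alpha C^*(U), & Z(\sigma)\le U & \text{for }\PB,\\[1mm]
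 C_{\max}(\sigma)\le\alpha C^*, & Z(\sigma)\le Z^*(C^*) & \text{for }\PL.
\end{array}
\]
In the notation of \citet{Li26}, these are $(\alpha,1)$-, $(1,\alpha)$-,
and $(\alpha,1)$-approximations. For the budget-constrained problem, a
family of such algorithms with ratios $1+\varepsilon$ is a PTAS if each
runs in polynomial time, and a QPTAS if each runs in quasi-polynomial time.

\subsection{Related work}
\label{subsec:related}

\paragraph{General assignment costs.}
The algorithm of \citet{ST93} is cost-exact with ratio $2$ on unrelated
machines. For a fixed number of machines, \citet{ABK01} obtained the ratio
$1+\varepsilon$. Even without costs, ratios below $3/2$ are NP-hard when
the number of machines is unbounded \citep{LST90}. A recent preprint
\citep{Barriers26} excludes every constant ratio below $2$ in polynomial
time, assuming that 3-SAT on $\nu$ variables cannot be solved in time
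$2^{O(\nu^{1-\delta})}$ for any $\delta>0$. Without costs, processing time
matrices of rank two admit a QPTAS \citep{BKTW13}, whereas ratios below
$3/2$ are NP-hard for rank three \citep{MPR22}.

\paragraph{Few machine types.}
For a fixed number of types and no costs, \citet{BW12} gave a PTAS and
\citet{JM19} an efficient PTAS. \citet{NR20} added costs that coincide on
machines of the same type, and approximated both criteria within
$1+\varepsilon$ in polynomial time.

\paragraph{Structured costs on identical machines.}
The lexicographic problem is due to \citet{LLP12}. \citet{LO24} gave a PTAS
for the budget-constrained problem with $c_{ij}=l_ip_j$ and asked about the
costs $l_ic_j$ and $s_i+l_ip_j$. \citet{Li26} gave a PTAS in the first
case. The second is covered by the QPTAS in the same paper for
\eqref{eq:cost}, which takes time $|I|^{O(\log|I|)}$.

\paragraph{Quasi-polynomial lower bounds.}
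\citet{AIM14} used reductions of size roughly $2^{\sqrt\nu}$ from 3-SAT to
show that, under ETH, approximating free games requires quasi-polynomial
time. \citet{BKW15} did the same for the best approximate Nash equilibrium.
Our reduction follows this general plan, but it needs neither birthday
repetition nor a PCP theorem.

\paragraph{Relation to the present work.}
The scheduling lower bounds above use an unbounded number of machine types
and do not apply to our model. Moreover, since the model has a QPTAS, no
constant ratio above one can be NP-hard unless all of NP has
quasi-polynomial algorithms. We know of no earlier result that excludes a
PTAS for the costs \eqref{eq:cost} on any fixed number of types. Our
instances have costs that vary within a type, so they lie outside the model
of \citet{NR20}.

\subsection{Our contributions}
\label{subsec:contributions}

Our main result is a lower bound for all three problems on two machine
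types with the costs \eqref{eq:cost}. Under ETH, no cost-exact algorithm
with a constant ratio $\alpha<8/7$ runs in time
\[
    |I|^{o(\log|I|/(\log\log|I|)^2)},
\]
even if all numbers are integers bounded by a polynomial in $n$
(Theorems~\ref{thm:lower} and~\ref{thm:lower-other}). In particular, under
ETH the budget-constrained problem has a QPTAS but no PTAS.

The reduction uses $k$ size levels on each machine type, and hence $k^2$
pairs of levels. Each pair represents one clause, whose jobs need room on
machines controlled by its variables. A quadratic choice of the cost
parameters ensures that a job can save cost only by moving to machines
meant for much smaller jobs, where very few such jobs fit. In this way an
instance of size $2^{O(k\log k)}$ encodes a formula with $\Theta(k^2)$
clauses.

We also show that the bound is nearly tight. The direct extension of the
algorithm of \citet{Li26} to two types takes time $|I|^{O(\log^2|I|)}$. For
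every fixed $\varepsilon>0$, we give cost-exact algorithms with ratio
$1+\varepsilon$ and running time $|I|^{O(\log|I|\log\log|I|)}$
(Theorems~\ref{thm:upper} and~\ref{thm:upper-other}). For each class of
small jobs, they store only the leading digits of the deviation from a
precomputed reference assignment.

On identical machines the same algorithms take time
$|I|^{O(\log\log|I|)}$. Thus, under ETH, our lower bound does not hold with
a single type. We do not decide here whether identical machines admit a
PTAS.

Section~\ref{sec:preliminaries} collects the tools. Sections~\ref{sec:lower}
and~\ref{sec:upper} prove the lower and upper bounds for the
deadline-constrained problem. Section~\ref{sec:other} transfers them to the
other two problems, and Section~\ref{sec:conclusion} lists the remaining
gaps.

\section{Preliminaries}
\label{sec:preliminaries}

We write $[k]=\{1,\ldots,k\}$, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$.
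All data are rational, $|I|$ is the length of their binary encoding, and
algorithms are deterministic.

\paragraph{The hypothesis.}
ETH states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved
in time $O(2^{c\nu})$ \citep{IP01}. By the sparsification lemma of
\citet{IPZ01}, it excludes time $2^{o(\nu)}$ also when $\nu$ is the number
of clauses. Call a formula \emph{sparse} if every clause has at most three
literals, on distinct variables, and every variable occurs in at most three
clauses. Any 3-SAT formula can be made sparse, at a constant factor in
size, by giving each occurrence its own variable and joining the copies of
a variable in a cycle of implications. Hence, under ETH, satisfiability of
sparse formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$.

\paragraph{Signs of the cost parameters.}
The next lemma allows us to use negative parameters in the reduction.

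\begin{lemma}
\label{lem:signs}
Integer parameters $s_i,a_i,w_j$ of arbitrary sign and absolute value at
most $B$ can be replaced by nonnegative integers of size $O(B^2)$ so that
the costs of all schedules change by the same computable constant.
\end{lemma}

\begin{proof}
Add $B$ to every $a_i$, which adds $B\sum_jw_j$ to the cost of every
schedule. Next add $B$ to every $w_j$ and subtract $Ba_i$ from $s_i$, using
the new $a_i$. This leaves every $c_{ij}$ unchanged. Finally add $2B^2+B$
to every $s_i$, which adds $n(2B^2+B)$ to the cost of every schedule.
\end{proof}

\paragraph{Rounding fractional assignments.}
We use the following form of the rounding theorem of \citet{ST93}.

\begin{lemma}[Shmoys and Tardos]
\label{lem:st}
Suppose that a fractional assignment of jobs to unrelated machines uses
only pairs with $p_{ij}\le\delta$. In polynomial time it can be rounded to
an integral assignment of no larger cost in which the load of each machine
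grows by at most $\delta$.
\end{lemma}

\section{A lower bound for
\texorpdfstring{$\PD$}{the deadline-constrained problem}}
\label{sec:lower}

Section~\ref{subsec:grid} places the clauses of a formula on a $k\times k$
grid, and Section~\ref{subsec:construction} turns the result into a
scheduling instance. The instance has \emph{switch jobs}, which choose a
truth assignment, and \emph{clause jobs}, which test it. They are analyzed
in Sections~\ref{subsec:switch} and~\ref{subsec:clause}, and
Section~\ref{subsec:reduction} completes the proof.

\subsection{Grid formulas}
\label{subsec:grid}

A \emph{grid formula of order $k$} is a formula in conjunctive normal form
with the following structure.
\begin{itemize}
\item Every clause has at most three literals, and the clauses are indexed
      by distinct points $e=(e_1,e_2)$ of a nonempty set $E\subseteq[k]^2$.
\item Every variable $v$ occurs in some clause and has a type
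      $\tau(v)\in\{1,2\}$ and a color $\chi(v)\in[k]$.
\item In clause $e$, variables of type $1$ have color $e_2$ and variables
      of type $2$ have color $e_1$.
\end{itemize}
The coloring in the next proof is a bipartite form of the harmonious
coloring of graphs of bounded degree; see \citet{ML91}.

\begin{lemma}
\label{lem:grid}
Given a sparse formula with $\nu\ge1$ clauses and an integer
$k\ge9\lceil\sqrt\nu\,\rceil+1$, an equisatisfiable grid formula of order
$k$ can be constructed in time polynomial in $k$.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt\nu\,\rceil$. Color the at most $3\nu$ variables one at a
time, so that variables in a common clause get different colors and no
color is used more than $b$ times. At each step, at most $6$ colors are
excluded by the first condition and at most $3\nu/b\le3b$ by the second.
Since $k\ge3b+7$, a color is always available.

Say that two clauses conflict if some color appears on a variable of each.
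A clause conflicts with at most $3\cdot b\cdot3=9b$ others. We can
therefore color the clauses greedily with $k$ colors so that conflicting
clauses get different colors. Write $\chi$ for both colorings. An
occurrence of a variable $v$ in a clause $C$ is determined by the pair
$(\chi(C),\chi(v))$: the second coloring identifies $C$, and the first then
identifies $v$.

Replace each clause $C=(\ell_1\vee\ell_2\vee\ell_3)$ by
\[
    (\ell_1\vee v_C),\qquad
    (\ell_2\vee\neg v_C\vee v_C'),\qquad
    (\ell_3\vee\neg v_C'),
\]
where $v_C$ and $v_C'$ are new variables. Replace $C=(\ell_1\vee\ell_2)$ by
$(\ell_1\vee v_C)$ and $(\ell_2\vee\neg v_C)$, and keep unit clauses. The
new formula is satisfiable exactly when the old one is. Give the original
variables type $1$, and give $v_C$ and $v_C'$ type $2$ and color $\chi(C)$.
Each resulting clause contains exactly one occurrence $(v,C)$ of an
original variable, and we index it by $(\chi(C),\chi(v))$.
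\end{proof}

\subsection{Machines and jobs}
\label{subsec:construction}

Fix a grid formula of order $k\ge2$, and set
\[
    T=7,\qquad D=(3k)^5,\qquad N=D^k.
\]

\paragraph{Clause jobs and ports.}
Each clause $e\in E$ has $N$ identical clause jobs, with
\begin{equation}
    p_e^1=\frac{3D^{e_1}}{N},\qquad
    p_e^2=\frac{3D^{e_2}}{N},\qquad
    w_e=e_2-e_1.
    \label{eq:clause-jobs}
\end{equation}
For each literal of $e$, whose variable has type $\tau$, we create a
\emph{group} of $D^{e_\tau}$ machines of type $\tau$. These machines are
called \emph{ports} of the clause, and also of the variable. There are at
most $3k^2$ groups. If the jobs of $e$ are spread evenly over one of its
groups, each port of that group receives $D^{k-e_\tau}$ jobs, of total
processing time $3$.

\paragraph{Blocks and switch jobs.}
Let $h=h_v\ge1$ be the total number of ports of the variable $v$. The
\emph{block} of $v$ consists of $2h+2$ machines and $2h+2$ switch jobs,
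each with an integer offset.
\begin{itemize}
\item There are $2h+1$ machines of type $\tau(v)$, at offsets
      $0,2,\ldots,4h$. Those at offsets $4r-2$, for $r\in[h]$, are the
      ports of $v$, in any order. The others are new machines.
\item There is one new \emph{spare} machine of the other type, at offset
      $2h$.
\item There are two \emph{end jobs}, at offsets $-1$ and $4h+1$, with
      processing time $7$ on both types.
\item There are $2h$ \emph{inner jobs}, at offsets $1,3,\ldots,4h-1$. On
      type $\tau(v)$, the jobs at $4r-3$ and $4r-1$ take time $4$ and $7$,
      respectively, if the port at $4r-2$ belongs to a positive literal.
      They take time $7$ and $4$ if it belongs to a negative literal. On
      the other type, all inner jobs take time $8$.
\end{itemize}
The blocks partition the machines. Thus there are exactly $m$ switch jobs,
and
\begin{equation}
    m=\sum_v(2h_v+2)\le12k^2N,\qquad N\le n\le13k^2N.
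    \label{eq:size}
\end{equation}

\paragraph{Costs.}
Number the variables by distinct integers $\iota(v)\in[m]$. Let
$\Gamma=20km^2$ and
\[
    A_v=\begin{cases}
        3k-2\chi(v) & \text{if }\tau(v)=1,\\
        -(3k-2\chi(v)) & \text{if }\tau(v)=2.
    \end{cases}
\]
A machine or switch job at offset $o$ in the block of $v$ has the
\emph{position} $\Gamma A_v+3m\iota(v)+o$. Write $x_i$ for the position of
$M_i$ and $y_j$ for the position of switch job $j$. All offsets lie in
$[-1,2m-3]$, so $0\le3m\iota(v)+o\le5m^2$. It follows that positions in
different blocks differ by at least $m$. Set
\[
    a_i=x_i/\Gamma\quad\text{for every machine},\qquad
    w_j=-2N\Gamma y_j\quad\text{for every switch job}.
\]
Every machine $M_i$ in the block of $v$ then satisfies
\begin{equation}
    |a_i-A_v|\le\frac1{4k}.
    \label{eq:perturbation}
\end{equation}
Finally, let $u_e=3k(e_1+e_2)-e_1^2-e_2^2$ for $e\in E$, and set
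\begin{equation}
    s_i=\begin{cases}
        u_e-a_iw_e & \text{if $M_i$ is a port of clause $e$},\\
        1+\max_{e\in E}(u_e-a_iw_e) & \text{if $M_i$ is not a port}.
    \end{cases}
    \label{eq:base}
\end{equation}
A job of clause $e$ therefore costs exactly $u_e$ on every port of $e$.

\subsection{Assignment of switch jobs}
\label{subsec:switch}

The block of $v$ is in the \emph{true state} if its end job at $4h_v+1$ is
on the spare machine and each other switch job, at offset $o$, is on the
machine of type $\tau(v)$ at offset $o+1$. It is in the \emph{false state}
if the end job at $-1$ is on the spare machine and each other switch job is
on the machine of type $\tau(v)$ at offset $o-1$.

An assignment of the switch jobs is \emph{regular} if every block is in one
of these two states. Regular assignments correspond to truth assignments.
By construction, a port receives a switch job of processing time $4$ if its
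literal is true, and of processing time $7$ if its literal is false. No
machine receives a load above $7$.

\begin{lemma}
\label{lem:switch}
All regular assignments of the switch jobs have the same cost $\Lambda$. If
a schedule has makespan less than $8$ and its assignment of the switch jobs
is not regular, then these jobs cost at least $\Lambda+N$.
\end{lemma}

\begin{proof}
A switch job takes time at least $4$ on every machine. In a schedule with
makespan less than $8$, the $m$ switch jobs are therefore assigned by a
bijection $j\mapsto i(j)$, and no inner job is on the spare machine of its
block. Since $a_iw_j=-2Nx_iy_j$, the cost of a bijection is
\[
    \sum_is_i-N\sum_ix_i^2-N\sum_jy_j^2+NQ,
    \qquad\text{where } Q=\sum_j(x_{i(j)}-y_j)^2.
\]
Only the integer $Q$ depends on the bijection. For every regular
assignment, it equals
\[
    Q_0=\sum_v\bigl[(2h_v+1)^2+(2h_v+1)\bigr]<m^2.
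\]
It remains to show that $Q\le Q_0$ forces the assignment to be regular.

A job outside its block contributes at least $m^2$ to $Q$, so every job
stays in its block. In the block of $v$, the spare machine holds an end
job, which contributes $(2h_v+1)^2$. Each of the other $2h_v+1$ jobs has an
odd offset and is on a machine with an even offset, so it contributes at
least $1$. Hence each of them contributes exactly $1$. If the job at
$4h_v+1$ is on the spare machine, then the job at $-1$ must use offset $0$,
the job at $1$ must use offset $2$, and so on. This is the true state. The
other case gives the false state in the same way.
\end{proof}

\subsection{Assignment of clause jobs}
\label{subsec:clause}

The \emph{excess} of a job of clause $e$ on $M_i$ is $s_i+a_iw_e-u_e$. The
job is \emph{displaced} if $M_i$ is not a port of $e$. A displaced job is
\emph{oversized} if $M_i$ is a port of a clause $f$ with $f_\tau<e_\tau$,
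where $\tau$ is the type of $M_i$. Jobs that are not displaced have excess
zero.

\begin{lemma}
\label{lem:excess}
A displaced job has excess at least $1/2$ if it is not oversized, and at
least $1/2-6k^2$ if it is oversized.
\end{lemma}

\begin{proof}
On a machine that is not a port, the excess is at least $1$ by
\eqref{eq:base}. Now let a job of clause $e$ be on a port $M_i$ of a clause
$f\ne e$, in the block of a variable $v$ of type $\tau$. Its excess is
$u_f-u_e+a_i(w_e-w_f)$. By \eqref{eq:perturbation} and $|w_e-w_f|\le2k$,
this is at least $G-1/2$, where
\[
    G=u_f-u_e+A_v(w_e-w_f).
\]
If $\tau=1$, then $A_v=3k-2f_2$. Substituting
$w_e-w_f=(f_1-e_1)+(e_2-f_2)$ and
\[
    u_f-u_e=(f_1-e_1)(3k-e_1-f_1)-(e_2-f_2)(3k-e_2-f_2)
\]
gives
\[
    G=(f_1-e_1)(6k-e_1-f_1-2f_2)+(e_2-f_2)^2.
\]
If $\tau=2$, then $A_v=-(3k-2f_1)$, and the same computation with the
coordinates exchanged gives
\[
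    G=(f_2-e_2)(6k-e_2-f_2-2f_1)+(e_1-f_1)^2.
\]
In both cases, the factor multiplying $f_\tau-e_\tau$ lies in $[2k,6k]$. If
$f_\tau\ge e_\tau$, both summands are nonnegative integers, and one is
positive because $f\ne e$. Hence $G\ge1$. If $f_\tau<e_\tau$, then
$G\ge-6k(k-1)\ge1-6k^2$.
\end{proof}

Only oversized jobs can save cost, and the machine capacities keep their
number small.

\begin{lemma}
\label{lem:total-excess}
In a schedule with makespan less than $8$ and $X$ displaced jobs, the total
excess of the clause jobs is at least $X/2-2N/(9k)$.
\end{lemma}

\begin{proof}
A group of type $\tau$ of clause $f$ has $D^{f_\tau}$ ports, and an
oversized job on one of them takes time at least $3D^{f_\tau+1}/N$. The
group therefore holds at most $8N/(3D)\le3N/D$ oversized jobs. In total
there are at most $9k^2N/D$ such jobs. By Lemma~\ref{lem:excess}, the total
excess is at least
\[
    \frac X2-6k^2\cdot\frac{9k^2N}{243k^5}=\frac X2-\frac{2N}{9k}.
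    \qedhere
\]
\end{proof}

\subsection{The reduction and its analysis}
\label{subsec:reduction}

Let $U=\Lambda+N\sum_{e\in E}u_e$.

\begin{lemma}
\label{lem:gap}
If the grid formula is satisfiable, then $C^*=7$ and some schedule has
makespan $7$ and cost $U$. If it is unsatisfiable, then every schedule with
makespan at most $8-1/k$ costs more than $U$.
\end{lemma}

\begin{proof}
Given a satisfying assignment, put the blocks in the corresponding states.
For each clause, choose a true literal and spread the jobs of the clause
evenly over its group. These ports have load $4+3=7$, and all other
machines have load at most $7$. No job is displaced, so the cost is $U$. An
end job takes time $7$ on every machine, so $C^*=7$.

Now let the formula be unsatisfiable, and consider a schedule with makespan
at most $8-1/k$. If the switch jobs are not assigned regularly,
Lemmas~\ref{lem:switch} and~\ref{lem:total-excess} show that the cost is at
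least $U+N-2N/(9k)>U$.

Otherwise, the states of the blocks define a truth assignment, which
violates some clause $e$. Every port of $e$ holds a switch job of
processing time $7$, so it has at most $1-1/k$ time units left. By
\eqref{eq:clause-jobs}, each group of $e$ then holds at most $(1-1/k)N/3$
jobs of $e$. Since $e$ has at most three groups, at least $N/k$ of its jobs
are displaced. By Lemma~\ref{lem:total-excess}, the cost is at least
$U+N/(2k)-2N/(9k)>U$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Assume ETH, and let $1\le\alpha<8/7$. No cost-exact algorithm with ratio
$\alpha$ for $\PD$ with costs $c_{ij}=s_i+a_iw_j$ runs in time
$|I|^{o(\log|I|/(\log\log|I|)^2)}$. This holds even if all numbers in the
input are nonnegative integers bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
Given a sparse formula with $\nu$ clauses, let
\[
    k=\max\bigl\{9\lceil\sqrt\nu\,\rceil+1,\ \lceil1/(8-7\alpha)\rceil\bigr\}.
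\]
Then $k=\Theta(\sqrt\nu)$ and $7\alpha\le8-1/k$. Apply
Lemma~\ref{lem:grid} and the construction of
Section~\ref{subsec:construction}. Multiply the processing times and $T$ by
$N$, and multiply all $s_i$, all $a_i$, and $U$ by $\Gamma$. All numbers
are now integers whose absolute values are polynomial in $k$, $m$, and $N$,
and hence in $n$. Make them nonnegative by Lemma~\ref{lem:signs}, and shift
$U$ accordingly. Lemma~\ref{lem:gap} remains valid, with makespans scaled
by $N$. By \eqref{eq:size}, the instance has $\log|I|=\Theta(k\log k)$, and
it is constructed in time $2^{O(k\log k)}=2^{o(\nu)}$.

Run the supposed algorithm, and accept if it returns a schedule with
makespan at most $\alpha T$ and cost at most $U$. If the formula is
satisfiable, then $Z^*(T)\le U$, and we accept. If it is unsatisfiable, no
such schedule exists by Lemma~\ref{lem:gap}. Since
$\log|I|/\log\log|I|=\Theta(k)$, the algorithm takes time
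\[
    2^{o((\log|I|/\log\log|I|)^2)}=2^{o(k^2)}=2^{o(\nu)},
\]
which contradicts ETH.
\end{proof}

\section{A nearly matching algorithm for
\texorpdfstring{$\PD$}{the deadline-constrained problem}}
\label{sec:upper}

The notation of this section is independent of Section~\ref{sec:lower}. Fix
a rational $0<\varepsilon\le1$, scale the processing times so that $T=1$,
and index the machines so that $a_1\le\cdots\le a_m$, regardless of their
types. Set
\[
    \delta=\varepsilon/5,\qquad H=1+2\delta,\qquad\lambda=\log|I|.
\]
Constants in $O$-notation may depend on $\varepsilon$.

Section~\ref{subsec:profiles} describes schedules by cumulative job counts,
as in \citet[Section~6]{Li26}. Sections~\ref{subsec:reference}
and~\ref{subsec:sketch} show that most of these counts can be stored with
$O(\log\lambda)$ bits each at no loss in cost. Sections~\ref{subsec:dp}
and~\ref{subsec:algorithm} give the resulting algorithm.

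\subsection{Rounding and profiles}
\label{subsec:profiles}

Replace every processing time greater than $1$ by $\infty$, with the
convention $0\cdot\infty=0$. Round every other processing time $p$ up to
the nearest number $(1+\delta)^r\delta/n$ with $r\in\mathbb Z_{\ge0}$. The
result is at most $(1+\delta)p+\delta/n$, so a schedule with makespan at
most $1$ has rounded loads at most $H$. There are $O(\lambda)$ rounded
values, and $O(1)$ of them exceed $\delta$.

Jobs with the same pair of rounded times form a \emph{class}. Let $K$ be
the number of nonempty classes, let $N_t$ be the number of jobs in class
$t$, and let $\pi_{t,i}$ be their rounded time on $M_i$. A class is
\emph{small} if both of its rounded times are at most $\delta$, and
\emph{large} otherwise. With $K_L$ denoting the number of large classes, we
have
\begin{equation}
\begin{array}{lll}
    K=O(\lambda^2), & K_L=O(\lambda) & \text{on two machine types},\\
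    K=O(\lambda), & K_L=O(1) & \text{on identical machines}.
\end{array}
\label{eq:classes}
\end{equation}

Sort each class by non-increasing weight. Let $F_t(r)$ be the total weight
of the first $r$ jobs of class $t$, and extend $F_t$ to a concave function
on $[0,N_t]$ by linear interpolation. A \emph{profile} of class $t$ is a
real vector $z$ with $0=z_0\le z_1\le\cdots\le z_m=N_t$. It describes the
fractional assignment in which $M_i$ receives a share of the $r$th job
equal to the length of $[r-1,r]\cap[z_{i-1},z_i]$. This assignment places
the rounded load $\pi_{t,i}(z_i-z_{i-1})$ on $M_i$ and has cost
\[
    g_t(z)=\sum_{i=1}^m\Bigl[s_i(z_i-z_{i-1})
    +a_i\bigl(F_t(z_i)-F_t(z_{i-1})\bigr)\Bigr].
\]

A schedule $\sigma$ induces integral profiles $z^t$, where $z^t_i$ is the
number of jobs of class $t$ on $M_1,\ldots,M_i$. Exchanging two jobs of a
class so that the heavier one is on the machine of smaller index preserves
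these counts and does not increase the cost. Hence, as in
\citet[Lemma~7]{Li26},
\begin{equation}
    \sum_tg_t(z^t)\le Z(\sigma).
    \label{eq:ordered}
\end{equation}
A dynamic program that stores all $K$ counts exactly has up to $(n+1)^K$
states per machine. This is the direct extension of Li's algorithm, and it
takes time $|I|^{O(\lambda^2)}$. We keep exact counts only for the large
classes.

\subsection{Reference profiles}
\label{subsec:reference}

In this subsection and the next, we fix a small class $t$. Let
$b_i=\lfloor H/\pi_{t,i}\rfloor$, and call a profile \emph{bounded} if
$z_i-z_{i-1}\le b_i$ for all $i\in[m]$. Every schedule with makespan at
most $1$ induces a bounded profile. We measure profiles against a cheapest
bounded one. The additional cost then splits into nonnegative terms, none
of which increases when its argument moves toward zero.

\begin{lemma}
\label{lem:reference}
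Suppose that a bounded profile exists. In polynomial time one can compute
an integral bounded profile $z^\circ$, with increments
$q_i^\circ=z_i^\circ-z_{i-1}^\circ$, numbers $\mu_1,\ldots,\mu_m$, and
convex functions $\phi_i$ on $[-z_i^\circ,N_t-z_i^\circ]$ for $i\in[m-1]$,
such that
\begin{equation}
    \phi_i\ge0,\qquad\phi_i(0)=0,\qquad
    \mu_i(q-q_i^\circ)\ge0\quad\text{for all }q\in[0,b_i],
    \label{eq:nonnegative}
\end{equation}
and every profile $z=z^\circ+x$ satisfies
\begin{equation}
    g_t(z)=g_t(z^\circ)+\sum_{i=1}^{m-1}\phi_i(x_i)
    +\sum_{i=1}^m\mu_i(x_i-x_{i-1}).
    \label{eq:decomposition}
\end{equation}
\end{lemma}

\begin{proof}
Collecting terms gives
$g_t(z)=s_mN_t+a_mF_t(N_t)+\sum_{i=1}^{m-1}f_i(z_i)$, where
\[
    f_i(y)=(s_i-s_{i+1})y-(a_{i+1}-a_i)F_t(y).
\]
Each $f_i$ is convex and piecewise linear with integer breakpoints.
Minimizing $g_t$ over the bounded profiles is therefore a linear program of
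polynomial size. Restrict it to a unit box with integer corners that
contains an optimum. There the objective is linear, and the constraints
bound variables and differences of variables by integers. By total
unimodularity, an optimal vertex $z^\circ$ is integral.

Now write the unrestricted program with variables $z_i\in[0,N_t]$ for
$i\in[m-1]$, variables $q_i\in[0,b_i]$ for $i\in[m]$, and equations
$q_i=z_i-z_{i-1}$, where $z_0=0$ and $z_m=N_t$. An optimal dual solution
provides multipliers $\mu_i$ for which $(z^\circ,q^\circ)$ minimizes
\[
    \sum_{i=1}^{m-1}f_i(z_i)+\sum_{i=1}^m\mu_i(q_i-z_i+z_{i-1})
\]
subject only to the ranges of the variables. This function is separable.
Thus $q_i^\circ$ minimizes $\mu_iq$ on $[0,b_i]$, and $z_i^\circ$ minimizes
$f_i(y)-(\mu_i-\mu_{i+1})y$ on $[0,N_t]$. Define
\[
    \phi_i(y)=f_i(z_i^\circ+y)-f_i(z_i^\circ)-(\mu_i-\mu_{i+1})y.
\]
Then \eqref{eq:nonnegative} holds. Since $x_0=x_m=0$, we have
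$\sum_{i=1}^m\mu_i(x_i-x_{i-1})=\sum_{i=1}^{m-1}(\mu_i-\mu_{i+1})x_i$,
which proves \eqref{eq:decomposition}.
\end{proof}

\subsection{Sketches}
\label{subsec:sketch}

We store deviations from $z^\circ$ in floating-point form and check their
consistency on a balanced tree. Approximate addition on a shallow tree was
used to compress dynamic programs by \citet{Lampis14}, and the error
estimate below is the usual one for floating-point summation
\citep{Higham93}. The reference profile lets us charge the entire error to
the loads and none of it to the cost.

Let $\mathcal T$ be a balanced binary tree whose nodes are intervals
$(l,r]$ of machine indices. The root is $(0,m]$, each internal node is
split into two halves, and the leaves are the intervals $(i-1,i]$. Let
$h=\max\{1,\lceil\log_2m\rceil\}$. The height of $\mathcal T$ is at most
$h$, and every interval of machine indices is a disjoint union of at most
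$2h$ nodes.

Set $\theta=\delta/(2K)$, and let $\eta=2^{-\ell}$ be the largest power of
two with $\eta\le\theta/(36h)$. For an integer $y$, let $\langle y\rangle$
be obtained by keeping its sign and its $\ell+1$ leading binary digits and
setting the other digits to zero. Then $\langle y\rangle$ lies between $0$
and $y$, and $|y-\langle y\rangle|\le\eta|\langle y\rangle|$. The set
\[
    \mathcal V=\{\langle y\rangle:y\in\mathbb Z,\ |y|\le n\}
\]
has $O(\lambda/\eta)=\lambda^{O(1)}$ elements. We call $y$ an
\emph{approximate sum} of $y'$ and $y''$ if
\[
    |y-y'-y''|\le3\eta(|y'|+|y''|).
\]

A \emph{sketch} consists of numbers $d_0,\ldots,d_m\in\mathcal V$ and a
number $\Delta_X\in\mathcal V$ for each node $X$ of $\mathcal T$, subject
to the following conditions. We write $\Delta_i$ for the number at the leaf
$(i-1,i]$.
\begin{itemize}
\item[(S1)] $d_0=d_m=0$, and for all $i\in[m]$ we have
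      $0\le z_i^\circ+d_i\le N_t$ and $0\le q_i^\circ+\Delta_i\le b_i$.
\item[(S2)] For each node $X=(l,r]$, the number $d_r$ is an approximate sum
      of $d_l$ and $\Delta_X$.
\item[(S3)] For each node $X$ with children $X'$ and $X''$, the number
      $\Delta_X$ is an approximate sum of $\Delta_{X'}$ and
      $\Delta_{X''}$.
\end{itemize}
The \emph{count} of the sketch on $M_i$ is $q_i^\circ+\Delta_i$, and its
\emph{value} is
\[
    g_t(z^\circ)+\sum_{i=1}^{m-1}\phi_i(d_i)+\sum_{i=1}^m\mu_i\Delta_i.
\]
The next two lemmas convert profiles into sketches and back.

\begin{lemma}
\label{lem:to-sketch}
For every integral bounded profile $z$, there is a sketch of value at most
$g_t(z)$ whose count on each $M_i$ is at most $z_i-z_{i-1}+\theta b_i$.
\end{lemma}

\begin{proof}
Let $x=z-z^\circ$, and set $d_i=\langle x_i\rangle$ and
$\Delta_{(l,r]}=\langle x_r-x_l\rangle$. Each truncated number is a
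difference of two integers in $[0,n]$, so the results lie in $\mathcal V$.
Condition (S1) holds because truncation moves toward zero. For integers
$y=y'+y''$, put $S=|\langle y'\rangle|+|\langle y''\rangle|$. Then
$|y|\le(1+\eta)S$, and
\[
    |\langle y\rangle-\langle y'\rangle-\langle y''\rangle|
    \le\eta|y|+\eta S\le3\eta S.
\]
This proves (S2) and (S3). By convexity and \eqref{eq:nonnegative},
truncation does not increase any term of \eqref{eq:decomposition}, so the
value is at most $g_t(z)$. Finally, $|x_i-x_{i-1}|\le b_i$, so the count on
$M_i$ differs from $z_i-z_{i-1}$ by at most $\eta b_i\le\theta b_i$.
\end{proof}

\begin{lemma}
\label{lem:from-sketch}
Given a sketch, one can compute in polynomial time a profile $z$ such that
$g_t(z)$ is at most the value of the sketch and
$z_i-z_{i-1}\le q_i^\circ+\Delta_i+\theta b_i$ for all $i\in[m]$.
\end{lemma}

\begin{proof}
Suppose that numbers whose absolute values sum to $S$ are combined by a
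binary tree of approximate sums of height at most $u$. We claim that the
result differs from their true sum by at most $((1+3\eta)^u-1)S$. This is
clear for $u=0$. By induction, the two operands of the last addition have
total error at most $((1+3\eta)^{u-1}-1)S$ and total absolute value at most
$(1+3\eta)^{u-1}S$. The last addition contributes at most $3\eta$ times the
latter, which proves the claim.

Let $0\le l<r\le m$, and split $(l,r]$ into at most $2h$ nodes. By (S3)
inside these nodes and (S2) along them, $d_r$ is obtained from
$d_l,\Delta_{l+1},\ldots,\Delta_r$ by a tree of approximate sums of height
at most $3h$. Since $(1+3\eta)^{3h}-1\le18\eta h\le\theta/2$, we obtain
\begin{equation}
    \Bigl|d_r-d_l-\sum_{i=l+1}^r\Delta_i\Bigr|
    \le\frac\theta2\Bigl(|d_l|+\sum_{i=l+1}^r|\Delta_i|\Bigr).
    \label{eq:conservation}
\end{equation}

We seek real numbers $x_0,\ldots,x_m$ such that
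\begin{equation}
\begin{aligned}
    &x_i\text{ lies between }0\text{ and }d_i, && i=0,\ldots,m,\\
    &x_i-x_{i-1}\text{ lies between }(1-\theta)\Delta_i
      \text{ and }\Delta_i, && i\in[m].
\end{aligned}
\label{eq:system}
\end{equation}
This is a system of difference constraints. Its graph is a path together
with one vertex for the constant zero, and it is feasible if that graph has
no negative cycle. Cycles of length two are nonnegative because all
intervals in \eqref{eq:system} are nonempty. Every other simple cycle
consists of the extra vertex and a segment of the path, from some $l$ to
some $r>l$. With $P=\sum_{i=l+1}^r\Delta_i^+$ and
$Q=\sum_{i=l+1}^r\Delta_i^-$, the two orientations of this cycle are
nonnegative exactly when
\[
    -d_l^-+(1-\theta)P-Q\le d_r^+
    \qquad\text{and}\qquad
    d_l^++P-(1-\theta)Q\ge-d_r^-.
\]
By \eqref{eq:conservation},
\[
    d_r^+\ge d_r\ge(1-\theta/2)P-(1+\theta/2)(d_l^-+Q).
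\]
Dividing by $1+\theta/2$ and using $d_r^+\ge0$ and
$(1-\theta/2)/(1+\theta/2)\ge1-\theta$ gives the first inequality. The
second follows by reversing all signs. Thus \eqref{eq:system} has a
solution $x$, which a shortest-path computation finds.

Let $z=z^\circ+x$. By (S1) and \eqref{eq:system}, we have $x_0=x_m=0$, and
$z_i-z_{i-1}$ lies between $q_i^\circ$ and $q_i^\circ+\Delta_i$. Hence $z$
is a profile. Its $i$th increment exceeds $q_i^\circ+\Delta_i$ by at most
$\theta|\Delta_i|\le\theta b_i$. Convexity and \eqref{eq:nonnegative} give
$\phi_i(x_i)\le\phi_i(d_i)$ and $\mu_i(x_i-x_{i-1})\le\mu_i\Delta_i$. The
bound on $g_t(z)$ now follows from \eqref{eq:decomposition}.
\end{proof}

Each conversion adds at most $\theta b_i\pi_{t,i}\le\theta H$ to the
rounded load of $M_i$. Over all small classes, the increase per conversion
is at most
\begin{equation}
    K\theta H\le\delta.
    \label{eq:load-error}
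\end{equation}

\subsection{Dynamic programming}
\label{subsec:dp}

Choose an integral profile $z^t$ for each large class and a sketch for each
small class. Let $q_{t,i}$ be $z^t_i-z^t_{i-1}$ for a large class and the
count of the sketch on $M_i$ for a small class. The choice is a \emph{plan}
if
\begin{equation}
    \sum_t\pi_{t,i}q_{t,i}\le H+\delta,\qquad i\in[m].
    \label{eq:plan}
\end{equation}
The value of a plan is the sum of the costs of its profiles and the values
of its sketches.

\begin{lemma}
\label{lem:dp}
A plan of minimum value can be found, or the absence of a plan established,
in time $(n+1)^{O(K_L)}\lambda^{O(K)}|I|^{O(1)}$.
\end{lemma}

\begin{proof}
A state of a node $X=(l,r]$ records $(z_l^t,z_r^t)$ for each large class
and $(d_l,d_r,\Delta_X)$ for each small class. A node has at most
$V=(n+1)^{2K_L}|\mathcal V|^{3K}$ states. We require the states of a node
and its two children to agree on their common endpoints. Then all nodes
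with a given endpoint record the same numbers for it, because these
requirements link all such nodes.

The boundary conditions at $0$ and $m$ concern the state of the root.
Monotonicity of the profiles, the remaining conditions in (S1), and
\eqref{eq:plan} each concern the state of one leaf. Condition (S2) concerns
one node, and (S3) concerns a node and its children. Up to a constant, the
value of a plan is a sum of terms, each determined by the state of one
leaf.

We can therefore compute, from the leaves upward, the least contribution of
the subtree of $X$ for every state of $X$. Each internal node requires a
scan of at most $V^3$ triples of states. An optimal plan is recovered from
the minimizing choices. Since $|\mathcal V|=\lambda^{O(1)}$, the stated
bound follows.
\end{proof}

\subsection{The algorithm and its analysis}
\label{subsec:algorithm}

\begin{description}
\item[Algorithm $\mathcal B$.]
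\item[Input:] An instance of $\PD$, scaled so that $T=1$, and
      $0<\varepsilon\le1$.
\item[Output:] A schedule, or $\mathrm{FAIL}$.
\item[Step 1.] Sort the machines, round the processing times, and form and
      sort the classes.
\item[Step 2.] If some small class has no bounded profile, return
      $\mathrm{FAIL}$. Otherwise apply Lemma~\ref{lem:reference} to every
      small class.
\item[Step 3.] Compute a plan of minimum value by Lemma~\ref{lem:dp}. If
      there is none, return $\mathrm{FAIL}$.
\item[Step 4.] Assign the jobs of the large classes according to their
      profiles. Convert every sketch into a profile by
      Lemma~\ref{lem:from-sketch}.
\item[Step 5.] Apply Lemma~\ref{lem:st} once to the combined fractional
      assignment of all small classes, and return the resulting schedule.
\end{description}

\begin{theorem}
\label{thm:upper}
For every fixed $0<\varepsilon\le1$, algorithm $\mathcal B$ is cost-exact
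with ratio $1+\varepsilon$ for $\PD$ with costs $c_{ij}=s_i+a_iw_j$. Any
schedule that it returns has makespan at most $(1+\varepsilon)T$, whether
or not the instance is feasible. Its running time is
$|I|^{O(\log|I|\log\log|I|)}$ on two machine types and
$|I|^{O(\log\log|I|)}$ on identical machines.
\end{theorem}

\begin{proof}
Suppose that a plan is found. By \eqref{eq:plan},
Lemma~\ref{lem:from-sketch}, and \eqref{eq:load-error}, the rounded loads
after Step~4 are at most $H+2\delta$. Jobs of small classes take time at
most $\delta$ on every machine, so the makespan after Step~5 is at most
$H+3\delta=1+\varepsilon$. By Lemmas~\ref{lem:from-sketch}
and~\ref{lem:st}, the cost of the schedule is at most the value of the
plan.

Now suppose that the instance is feasible, and let $\sigma$ attain
$Z^*(1)$. Its rounded loads are at most $H$, so its profiles for the small
classes are bounded and Step~2 does not fail. Replace these profiles by the
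sketches of Lemma~\ref{lem:to-sketch}. By \eqref{eq:load-error} the result
is a plan, and by \eqref{eq:ordered} its value is at most $Z(\sigma)$.
Hence $\mathcal B$ returns a schedule of cost at most $Z^*(1)$.

All steps except Step~3 take polynomial time. By Lemma~\ref{lem:dp} and
\eqref{eq:classes}, Step~3 takes time $2^{O(\lambda^2\log\lambda)}$ on two
types and $2^{O(\lambda\log\lambda)}$ on identical machines.
\end{proof}

\section{The budget-constrained and lexicographic problems}
\label{sec:other}

The instances of Section~\ref{sec:lower} serve for the other two problems
without change.

\begin{theorem}
\label{thm:lower-other}
Assume ETH, and let $1\le\alpha<8/7$. On two machine types with costs
$c_{ij}=s_i+a_iw_j$, neither $\PB$ nor $\PL$ has a cost-exact algorithm
with ratio $\alpha$ and running time $|I|^{o(\log|I|/(\log\log|I|)^2)}$,
even if all numbers are nonnegative integers bounded by a polynomial in
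$n$. In particular, $\PB$ has no PTAS.
\end{theorem}

\begin{proof}
Take the instance and the numbers $T$ and $U$ from the proof of
Theorem~\ref{thm:lower}. If the formula is satisfiable,
Lemma~\ref{lem:gap} gives $C^*(U)=C^*=T$ and $Z^*(C^*)\le U$. An algorithm
for either problem must then return a schedule with makespan at most
$\alpha T$ and cost at most $U$. If the formula is unsatisfiable, there is
no such schedule. The same acceptance test therefore decides satisfiability
in time $2^{o(\nu)}$.
\end{proof}

For the upper bounds we use the search procedures of
\citet[Sections~4 and~5]{Li26}, with a wider range of deadlines.

\begin{theorem}
\label{thm:upper-other}
For every fixed $0<\varepsilon\le1$, the problems $\PB$ and $\PL$ with
costs $c_{ij}=s_i+a_iw_j$ have cost-exact algorithms with ratio
$1+\varepsilon$. They run in time $|I|^{O(\log|I|\log\log|I|)}$ on two
machine types and $|I|^{O(\log\log|I|)}$ on identical machines.
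\end{theorem}

\begin{proof}
Every makespan lies between $L=\max_j\min_ip_{ij}$ and
$L'=\sum_j\max_ip_{ij}$. Let $\rho=1+\varepsilon/4$. Call $\mathcal B$ with
accuracy $\varepsilon/4$ for the deadlines $L,\rho L,\rho^2L,\ldots$, up to
the first one that is at least $L'$. There are polynomially many calls, and
for every $C\in[L,L']$ some deadline lies in $[C,\rho C]$.

For the budget-constrained problem, output the first returned schedule of
cost at most $U$. If the budget is feasible, a deadline in
$[C^*(U),\rho C^*(U)]$ yields such a schedule by Theorem~\ref{thm:upper}.
The output thus has makespan at most $\rho^2C^*(U)$.

For the lexicographic problem, let $T'$ be the makespan of the first
returned schedule. The same argument gives $C^*\le T'\le\rho^2C^*$. One
more call, with deadline $T'$, returns a schedule with cost at most
$Z^*(T')\le Z^*(C^*)$ and makespan at most $\rho^3C^*$. Since
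$\rho^3\le1+\varepsilon$, both guarantees follow.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the costs $s_i+a_iw_j$, the quasi-polynomial schemes of \citet{Li26}
can be made faster, but under ETH they cannot be made polynomial once a
second machine type is present. For every fixed ratio in $(1,8/7)$, the
optimal running time of a cost-exact algorithm on two types is then
$|I|^{(\log|I|)^{1\pm o(1)}}$ for each of the three problems. Any PTAS for
identical machines must therefore, under ETH, use a property that fails for
two types.

Three gaps remain in our results. The exponents in the lower and upper
bounds differ by a factor $(\log\log|I|)^3$. The best polynomial-time ratio
for the deadline-constrained problem on two types lies, under ETH, between
$8/7$ and the ratio $2$ of \citet{ST93}. Finally, the reduction uses both
the base costs $s_i$ and the exactness of the cost guarantee. It says
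nothing about two types with costs $a_iw_j+b_j$, or about algorithms that
may exceed the optimal cost by a constant factor.

\begin{thebibliography}{99}

\bibitem[Aaronson et~al.(2014)]{AIM14}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz.
AM with multiple Merlins.
In \emph{Proc.\ CCC}, pages 44--55, 2014.

\bibitem[Angel et~al.(2001)]{ABK01}
E.~Angel, E.~Bampis, and A.~Kononov.
A FPTAS for approximating the unrelated parallel machines scheduling
problem with costs.
In \emph{Proc.\ ESA}, pages 194--205, 2001.

\bibitem[arXiv:2612.30711(2026)]{Barriers26}
Approximation barriers for directed Steiner tree, Santa Claus, and
unrelated machine makespan.
Preprint, arXiv:2612.30711, 2026.

\bibitem[Bhaskara et~al.(2013)]{BKTW13}
A.~Bhaskara, R.~Krishnaswamy, K.~Talwar, and U.~Wieder.
Minimum makespan scheduling with low rank processing times.
In \emph{Proc.\ SODA}, pages 937--947, 2013.

\bibitem[Bonifaci and Wiese(2012)]{BW12}
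V.~Bonifaci and A.~Wiese.
Scheduling unrelated machines of few different types.
Preprint, arXiv:1205.0974, 2012.

\bibitem[Braverman et~al.(2015)]{BKW15}
M.~Braverman, Y.~K. Ko, and O.~Weinstein.
Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the
exponential time hypothesis.
In \emph{Proc.\ SODA}, pages 970--982, 2015.

\bibitem[Higham(1993)]{Higham93}
N.~J. Higham.
The accuracy of floating point summation.
\emph{SIAM Journal on Scientific Computing}, 14:783--799, 1993.

\bibitem[Impagliazzo and Paturi(2001)]{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62:367--375, 2001.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem[Jansen and Maack(2019)]{JM19}
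K.~Jansen and M.~Maack.
An EPTAS for scheduling on unrelated machines of few different types.
\emph{Algorithmica}, 81:4134--4164, 2019.

\bibitem[Lampis(2014)]{Lampis14}
M.~Lampis.
Parameterized approximation schemes using graph widths.
In \emph{Proc.\ ICALP}, pages 775--786, 2014.

\bibitem[Lenstra et~al.(1990)]{LST90}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem[Leung et~al.(2012)]{LLP12}
J.~Y.-T. Leung, K.~Lee, and M.~L. Pinedo.
Bi-criteria scheduling with machine assignment costs.
\emph{International Journal of Production Economics}, 139:321--329, 2012.

\bibitem[Li(2026)]{Li26}
W.~Li.
Approximation algorithms for identical parallel machine scheduling with
assignment costs.
Preprint, arXiv:2610.33666, 2026.

\bibitem[Li and Ou(2024)]{LO24}
W.~Li and J.~Ou.
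Approximation algorithms for scheduling parallel machines with an energy
constraint in green manufacturing.
\emph{European Journal of Operational Research}, 314:882--893, 2024.

\bibitem[Maack et~al.(2022)]{MPR22}
M.~Maack, S.~Pukrop, and A.~Rodriguez Rasmussen.
(In-)approximability results for interval, resource restricted, and low
rank scheduling.
Preprint, arXiv:2203.06171, 2022.

\bibitem[McDiarmid and Luo(1991)]{ML91}
C.~McDiarmid and X.~Luo.
Upper bounds for harmonious colorings.
\emph{Journal of Graph Theory}, 15:629--636, 1991.

\bibitem[Nguyen and Rothe(2020)]{NR20}
T.~T. Nguyen and J.~Rothe.
Bi-criteria approximation algorithms for load balancing on unrelated
machines with costs.
In \emph{Proc.\ ISAAC}, LIPIcs 181, pages 14:1--14:14, 2020.

\bibitem[Shmoys and Tardos(1993)]{ST93}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
\emph{Mathematical Programming}, 62:461--474, 1993.

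\end{thebibliography}

\end{document}
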